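# Benders' decomposition with low-rank coupling beats enumeration

Claude

*Autonomous unpublished manuscript*

### with application to convex minimization over decision diagrams

**Abstract** Minimizing a convex function, given by a first-order oracle, over $\{0,1\}^m$ takes order $2^m$ oracle calls in the worst case. We show that this barrier disappears when the slopes of the cuts lie in a known subspace of fixed dimension $d$, as in generalized Benders' decomposition with a fixed number of linking constraints. No bound on coefficients or Lipschitz constants is needed, and the oracle may be inexact. Let $\Omega\subseteq\{0,1\}^m$ be described by a decision diagram with $M$ arcs. Over any subset of $\Omega$, a level method with random stability centers makes $O(M^2|\Omega|^{1-c/d^3})$ oracle calls in expectation. Over $\Omega$ itself, a variant without master problems takes an expected $O(M^3|\Omega|^{1-c/d^4})$ calls and real arithmetic operations. Here $c>0$ is a small absolute constant, and the hidden constants depend on $d$. For the cube this is a running time of $O((2-\varepsilon_d)^m)$ with $\varepsilon_d>0$. Conversely, no method can lower the first exponent below $1-2/(d+1)$, and the unstabilized method can need $2^m$ calls already for $d=1$. The main tool is a counting theorem for halfspaces and sums of vectors along paths.

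**Keywords:** Benders' decomposition, stabilization, oracle complexity, exact exponential algorithms, decision diagrams, convex position

**Mathematics Subject Classification** 90C11 · 90C25 · 90C60 · 52C10

## 1 Introduction

Generalized Benders' Decomposition (GBD) [14] minimizes a convex value function over a combinatorial set, in the hope that each solved subproblem rules out many candidates at once. We investigate when this hope can be turned into a worst-case guarantee.

Van Ackooij, Frangioni and de Oliveira [1] equipped the underlying Cutting-Plane Method (CPM) with inexact oracles and with two forms of stabilization, meant to reduce the number of subproblems. Their convergence proofs rest on the finiteness of the feasible set, and so promise no advantage over enumeration. Without further structure this cannot be avoided: with $m$ binary variables, every method needs order $2^m$ oracle calls [5, 6, 7].

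That lower bound uses cuts pointing in all directions of $\mathbb R^m$. Decomposition, however, is most natural when the two parts of a model interact through few quantities, such as the amounts of a few resources. The cuts then have slopes in a subspace of small dimension $d$. If the coupling coefficients are small integers, the projected feasible set is small and can be enumerated [19]. For arbitrary coefficients it still has $2^m$ points, and it need not resemble a lattice.

We prove that fixed $d$ nevertheless gives a polynomial gain over enumeration. Consider first the cube.

- The level method of [1], with uniformly random stability centers and the level kept at the top of its range, excludes all but an expected fraction $O(m^2N^{-c/d^3})$ of the binary points in $N$ oracle calls. It terminates after an expected $O(m^22^{(1-c/d^3)m})$ calls, whatever the constraints on the binary variables (Theorem 2).
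- The gain does not come from hiding work in the master problem. Without such constraints, or with a fixed number of linear ones, the whole computation takes expected time $O((2-\varepsilon_d)^m)$ in real arithmetic, counting each oracle call as one step (Theorem 3).
- Some care in choosing the iterates is needed, since the CPM can visit all $2^m$ points for $d=1$. Moreover, on suitable feasible sets every method needs order $2^{(1-2/(d+1))m}$ calls (Section 5).

The upper bounds extend from the cube to any set $\Omega$ with a small decision diagram, with $|\Omega|$ in place of $2^m$. This covers cardinality constraints, multiple-choice constraints and knapsack constraints with small coefficients.

The closest algorithmic results are of two kinds. The centerpoint method of Basu and Oertel [7] makes progress at a rate governed by the Helly number of the feasible set, but that number is what has to be bounded here. Meet-in-the-middle algorithms [15, 16] beat $2^m$ for explicitly given linear systems with $O(m)$ constraints. In our setting the function is a black box, and it may have exponentially many relevant pieces. To the best of our knowledge, no running time of the form $(2-\varepsilon_d)^m$ was known for it.

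The geometric obstacle is a large set of feasible points whose projections are in convex position, since each of them may need its own cut. For lattices such sets are controlled by Andrews' theorem [2]. The continuous counterpart is the estimate of Bárány and Larman [4] for the part of a convex body covered by small caps. For Minkowski sums in the plane, incidence bounds apply [12, 17], and they show that only $O(2^{2m/3})$ subset sums can be in convex position. From dimension three on, however, a positive fraction of a sum of two sets can be in convex position [21].

For subset sums in general dimension, Erdős' theorem on complete partite hypergraphs [13] easily gives a saving of $1/((d+1)2^d)$ in the exponent. Our Theorem 1 goes further in two respects. Its dependence on $d$ is polynomial, although its constants are worse for small $d$. More importantly, it shows that cuts exclude a *polynomially large fraction* of every polynomially dense set. This stronger statement yields both the convergence rate and the running time.

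The paper is organized as follows. Section 2 describes the setting. Section 3 proves the counting theorem, and Section 4 derives the two algorithms. Section 5 gives lower bounds, and Section 6 concludes.

## 2 Generalized Benders decomposition with low-rank coupling

Consider the problem

$$\min\{\,\langle c_0,z\rangle+f(x)\;:\;G(x)\le Tz,\ x\in X,\ z\in Z\,\},\tag{1}$$

where $f$, $G$ and $X$ are convex and $Z\subseteq\{0,1\}^m$. Let $v(z)\in\mathbb R\cup\{+\infty\}$ be its optimal value for fixed $z$. The function $v$ is convex. Given a tolerance $\delta\ge0$, we seek a $\delta$-optimal solution of

$$\min\{\,v(z):z\in Z\,\},\tag{2}$$

or a proof that $v=+\infty$ on $Z$.

We use the informative on-demand oracle of [1] with accuracy $\delta$. Given $z$ and a target $\mathtt{tar}$, it answers in one of two ways:

- *Optimality cut.* It returns $\underline v\in\mathbb R$, $\bar v\ge v(z)$ and $w$ such that $v(\cdot)\ge\underline v+\langle w,\cdot-z\rangle$. If $\underline v\le\mathtt{tar}$, then $\bar v-\underline v\le\delta$.
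- *Feasibility cut.* It returns $\bar v=+\infty$ and $w$ such that $\langle w,z'-z\rangle<0$ whenever $v(z')<\infty$.

The answer may depend on the past, but not on the future random choices of the algorithm.

Let $v^{\rm up}$ be the smallest $\bar v$ seen so far, initially $+\infty$, and let the *incumbent* be the corresponding point. We always set $\mathtt{tar}=v^{\rm up}-\delta$. Once $v^{\rm up}$ has been updated, every optimality cut has $\underline v\ge v^{\rm up}-\delta$. For both kinds of answer, therefore,

$$\langle w,z'-z\rangle\ge0\quad\Longrightarrow\quad v(z')\ge v^{\rm up}-\delta .\tag{3}$$

We say that the call *excludes* these points $z'$, among which is $z$ itself. Our only structural assumption on $v$ is the following.

**Assumption 1** A matrix $A\in\mathbb R^{d\times m}$ is known such that every slope is returned in the form $w=A^{\mathsf T}u$ with $u\in\mathbb R^d$.

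Cuts obtained from Lagrange multipliers $\lambda$, optimal or not, have slope $c_0-T^{\mathsf T}\lambda$. Those obtained from dual rays have slope $-T^{\mathsf T}\lambda$. The assumption thus holds with $d=\operatorname{rank}T+1$, provided that feasibility cuts come from dual rays and are not of the no-good type. For instance, it covers two-stage stochastic programs with a deterministic technology matrix of $d-1$ rows, whatever the number of scenarios and recourse variables.

We compare our methods with the enumeration of a set $\Omega$, where $Z\subseteq\Omega\subseteq\{0,1\}^m$ and $|\Omega|\ge2$. This set is given by a *decision diagram* [9]: an acyclic digraph with $M$ arcs in $m$ layers, each arc labelled 0 or 1, whose root-to-terminal paths correspond bijectively to the points of $\Omega$. Parallel arcs are allowed, and every node lies on such a path. The cube has $M=2m$, and a cardinality constraint has $M=O(m^2)$.

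Give an arc of layer $i$ the $i$-th column of $A$ if its label is 1, and the zero vector otherwise. Then $Az$ is the sum of the vectors along the path of $z$.

Throughout, $d$ is fixed, and the constants in $O(\cdot)$ depend on $d$ only. We set

$$r=7d+9,\qquad \kappa=7dr^2 .$$

## 3 How many points does a cut exclude?

In this section $\Omega$ is the set of root-to-terminal paths of any acyclic digraph with $M$ arcs, in which every node lies on such a path. Each arc carries a vector of $\mathbb R^d$, and $y(a)$ denotes the sum of these vectors along a path $a$. Let $\mu$ be the uniform probability measure on $\Omega$.

A closed halfspace *splits* a family of points if it contains some but not all of them. We need the following form of Matoušek's partition theorem.

**Lemma 1** *For each $D$ there is $C_D\ge1$ with the following property. For any $\varphi\in(0,1)$, any family of $n$ points of $\mathbb R^D$, repetitions allowed, can be partitioned into at most $C_D\varphi^{-D}$ parts so that the parts split by any one closed halfspace contain at most $\varphi n$ points in total.*

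*Proof* For $D=1$, use runs of consecutive points. For $D\ge2$, $n$ distinct points and an integer $2\le s<n$, the theorem of [18] gives a partition into parts of size between $s$ and $2s$. Each part is enclosed in a simplex, and every hyperplane crosses (meets without containing) $O((n/s)^{1-1/D})$ of the simplices. The simplex of a split part is crossed, so the split parts contain $O(n(s/n)^{1/D})$ points.

Take $s=\lfloor c\varphi^Dn\rfloor$ for a small $c=c(D)$, and use singletons if $s<2$. Repeated points can first be separated by a small perturbation. Indeed, halfspaces cut out only finitely many subfamilies, and each of these can be cut out with a positive margin. □

**Theorem 1** *There is $c_d\in(0,1]$, depending only on $d$, such that the following holds. Let $0<\beta\le c_d/M^2$ and let $W\subseteq\Omega$ satisfy $\mu(W)\ge\beta$. For each $p\in W$ take any $u_p\in\mathbb R^d$, and set*

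$$H_p=\{\,q\in\Omega:\langle u_p,y(q)-y(p)\rangle\ge0\,\}.$$

*Then*

$$\frac1{|\Omega|}\sum_{p\in W}\mu(W\cap H_p)\ \ge\ \beta^{\kappa}.\tag{4}$$

The idea is the following. If (4) fails, most paths $p$ are nearly extreme in $W$ in the direction $u_p$. We round the directions to $\beta^{-O(d)}$ classes. The class of $p$ cannot carry much information about each of $r$ disjoint stretches of $p$, so the rounding is harmless on one of them. Among the paths that differ from $p$ only on that stretch, $p$ is then nearly extreme for the rounded direction at $r$ nested scales. For a fixed direction this has probability $O(\beta^r)$, which is too small even after summing over the classes.

*Proof* Assume that (4) fails. We show that $\mu(W)=O(M^2\beta^2)$, with a constant independent of $c_d$. This contradicts $\mu(W)\ge\beta$ if $c_d$ is small enough.

A *block* is the set of all paths from one node to another, when this set is nonempty. There are at most $M^2$ blocks. A *segment* of $p\in\Omega$ is a subpath with at least one arc, so $p$ has at most one segment in each block. A *line* of a block $B$ is a subset of $\Omega$ obtained by fixing a prefix and a suffix and letting the segment between them range over $B$. Distinct lines of $B$ are disjoint.

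**Step 1: scales.** In each block $B$ we build nested partitions into *groups* of levels $0,\dots,r$. The only group of level 0 is $B$. A group of level less than $r$ is divided into *children* by applying Lemma 1 to its points $y(b)$, with $\varphi=\beta^3$. The groups of level $r$ are called *leaves*, and each block has at most $g=(C_d\beta^{-3d})^r$ of them.

For a leaf $Q$, consider the differences $y(b)-y(b')$ with $b,b'\in Q$. Among them choose a basis of their span with maximal volume, that is, a barycentric spanner [3]. Let $E(Q)$ consist of these vectors, their negatives and 0. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. Hence

$$|\langle u,y(b)-y(b')\rangle|\le d\max_{e\in E(Q)}\langle u,e\rangle\qquad(b,b'\in Q,\ u\in\mathbb R^d).\tag{5}$$

For $p\in W$ and a segment $a$ of $p$, let $Q(a)$ be the leaf containing $a$. Define the *width*

$$\omega_p(a)=\max_{e\in E(Q(a))}\langle u_p,e\rangle\ \ge 0.$$

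Let $\theta_p$ be the largest number such that $p$ has $r$ arc-disjoint segments of width at least $\theta_p$. Set $\theta_p=0$ if $p$ has fewer than $r$ arcs.

There are no $r$ arc-disjoint segments of width greater than $\theta_p$. For intervals, the packing and piercing numbers coincide. We can therefore *mark* at most $r-1$ arcs of $p$ so that

$$\omega_p(a)\le\theta_p\quad\text{for every segment $a$ of $p$ without marked arcs.}\tag{6}$$

**Step 2: extremality within lines.** A *box* is a subset of $\Omega$ consisting of all concatenations $b_1b_2\cdots b_j$ with $b_i\in X_i$. Here $j\le2r+1$, and each $X_i$ is a leaf or a single arc. If $c_d\le1/(3C_d^{\,r})$, the number of boxes is at most

$$(3M^2g)^{2r+1}\le\beta^{-(3dr+1)(2r+1)}\le\beta^{4-\kappa}.$$

Put $\tau=\beta^{\kappa-2}$. Let $V$ be the set of $p\in W$ such that

- $\mu(W\cap H_p)<\tau$, and
- $\mu(W\cap Y)\ge\tau$ for every box $Y$ containing $p$.

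By Markov's inequality and the failure of (4), the first condition discards measure at most $\beta^2$. By the count of boxes, so does the second. Thus $\mu(W\setminus V)\le2\beta^2$. By construction,

$$\text{if $p\in V$, then no box that meets $V$ is contained in $H_p$.}\tag{7}$$

It follows that $\theta_p>0$ for $p\in V$. Indeed, consider the box formed by the marked arcs of $p$ and the leaves of the at most $r$ remaining segments. It contains $p$. If $\theta_p=0$, then (5) and (6) would place it inside $H_p$.

Now set $\Lambda=(r+1)d$. Let $p\in V$ have a segment $a$ in a block $B$. Let $U\subseteq B$ be the set of $b$ such that replacing $a$ by $b$ gives a path of $V$; this set depends only on the line. We claim that every group $P$ of $B$ of level less than $r$ satisfies

$$\big|\{b\in U\cap P:\langle u_p,y(b)-y(a)\rangle\ge\Lambda\theta_p\}\big|\le\beta^3|P|.\tag{8}$$

Take $b\in U$. Deleting $a$ and the marked arcs from $p$ leaves at most $r+1$ segments. Their leaves, the marked arcs outside $a$, and the leaf $Q(b)$ form a box that meets $V$. By (7), this box contains a path $q\notin H_p$. Let $b'\in Q(b)$ be the segment of $q$ in $B$. By (5) and (6),

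$$0>\langle u_p,y(q)-y(p)\rangle\ge\langle u_p,y(b')-y(a)\rangle-\Lambda\theta_p .$$

So if $b$ is counted in (8), the halfspace appearing there splits $Q(b)$. It then also splits the child of $P$ containing $b$, and (8) follows from Lemma 1.

**Step 3: rounding the directions.** Apply Lemma 1 with $\varphi=\beta^7$ to the points $(u_p,\theta_p)\in\mathbb R^{d+1}$, $p\in V$. This partitions $V$ into $\rho$ *classes*, where

$$\rho=O(\beta^{-7(d+1)})=O(\beta^{2-r}).$$

Call $a\in B$ *heavy* for a class $C$ if

$$\mu\{p\in C:a\text{ is a segment of }p\}>\frac{\mu(C)}{\beta^2|B|}.$$

For different $a\in B$ these sets of paths are disjoint. Hence at most $\beta^2|B|$ elements of $B$ are heavy for $C$.

Fix $r$ blocks. The paths that have arc-disjoint segments in these blocks, in a given order, form a Cartesian product with the blocks among its factors. At most a fraction $\beta^{2r}$ of them have all $r$ segments heavy for $C$. Summing over blocks and classes, the paths of $V$ with $r$ arc-disjoint segments that are heavy for their own class have measure at most

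$$\rho\,(M^2\beta^2)^r\le\rho\beta^r=O(\beta^2).$$

For every other $p\in V$, choose a segment $a(p)$ that is not heavy for the class of $p$ and has $\omega_p(a(p))\ge\theta_p$. The classes split by any one halfspace have total measure at most $\beta^7$. So for every block $B$, every $a\in B$ and every closed halfspace $F\subseteq\mathbb R^{d+1}$,

$$\mu\{p:\ a(p)=a\text{ and $F$ splits the class of }p\}\le\frac{\beta^5}{|B|}.\tag{9}$$

**Step 4: regular paths.** For $a,b$ in the same block and $e\in\mathbb R^d$, define the halfspaces

$$F(a,b)=\{(u,\theta):\langle u,y(b)-y(a)\rangle\ge\Lambda\theta\},\qquad F(e)=\{(u,\theta):\langle u,e\rangle\ge\theta\}.$$

Let $p\in V$ be a path for which $a=a(p)$ is defined, and let $U$ be as in Step 2. Call $p$ *regular* if the following hold, where $P$ ranges over the $r$ groups of level less than $r$ that contain $a$.

- (R1) No $F(e)$ with $e\in E(Q(a))$ splits the class of $p$.
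- (R2) $F(a,b)$ splits the class of $p$ for at most $\beta^3|P|$ elements $b\in P$.
- (R3) $|U\cap P|\ge\beta^2|P|$.

Summing (9) over $e$, $a$ and $B$ shows that (R1) fails on measure at most $(2d+1)M^2\beta^5$.

For (R2), fix $B$, $a$ and the level, and average (9) over $b\in P$. By Markov's inequality, the failing paths with $a(p)=a$ have measure at most $\beta^2/|B|$. So (R2) fails on measure at most $rM^2\beta^2$.

For (R3), fix $B$ and the level. The groups cut the lines of $B$ into disjoint pieces. The pieces in which $V$ has density less than $\beta^2$ contain a part of $V$ of measure at most $\beta^2$. So (R3) also fails on measure at most $rM^2\beta^2$.

It remains to show that the regular paths have measure $O(M^2\beta^2)$.

**Step 5: counting the regular paths.** Fix a class $C$, a block $B$ and a line of $B$. Let $U\subseteq B$ correspond to the paths of $V$ on this line. Let $U'\subseteq U$ correspond to those that are regular, belong to $C$ and have $a(p)\in B$. Take the pair $(u,\theta)$ of one fixed member of $C$, so that $\theta>0$, and put $h(b)=\langle u,y(b)\rangle$.

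Let $a\in U'$, with path $p$, and let $P\ni a$ be a group of level less than $r$. If $(u,\theta)\in F(a,b)$, then either $(u_p,\theta_p)\in F(a,b)$ or $F(a,b)$ splits $C$. Hence (8) and (R2) give

$$\big|\{b\in U\cap P:h(b)\ge h(a)+\Lambda\theta\}\big|\le2\beta^3|P|.\tag{10}$$

Moreover, $(u_p,\theta_p)\in F(e)$ for some $e\in E(Q(a))$, by the choice of $a(p)$. By (R1) we also have $(u,\theta)\in F(e)$. Thus

$$\text{the leaf $Q(a)$ has two elements whose values of $h$ differ by at least $\theta$.}\tag{11}$$

Now let $P$ be any group of level less than $r$ that meets $U'$, and let $a$ minimize $h$ on $U'\cap P$. Consider the $\Lambda+1$ halfspaces

$$\{h\ge h(a)+i\theta\},\qquad i=0,\dots,\Lambda .$$

The children of $P$ split by at least one of them have total size at most $(\Lambda+1)\beta^3|P|$.

Consider a child that meets $U'$ and is split by none of them. It lies in $\{h\ge h(a)\}$. By (11), its values of $h$ do not fit into a half-open interval of length $\theta$. It must therefore lie in $\{h\ge h(a)+\Lambda\theta\}$, and its elements of $U$ are counted in (10). Using (R3), we obtain

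$$\sum_{\substack{P'\text{ child of }P\\ P'\cap U'\ne\emptyset}}|U\cap P'|\ \le\ (\Lambda+3)\beta^3|P|\ \le\ (\Lambda+3)\beta\,|U\cap P|.$$

Applying this at levels $0,\dots,r-1$ yields $|U'|\le((\Lambda+3)\beta)^r|U|$. We sum over the lines of $B$, and then over the blocks and the classes. The regular paths have measure at most

$$\rho M^2((\Lambda+3)\beta)^r=O(M^2\beta^2),$$

which completes the proof. □

The theorem gives analogues of the estimates of [2] and [4], with weaker exponents, for arbitrary sums along paths.

**Corollary 1** *(i) If the points $y(p)$, $p\in W$, are distinct and in convex position, then $|W|=O(M^2|\Omega|^{1-1/\kappa})$.*

*(ii) The paths $p$ such that some closed halfspace contains $y(p)$ and the images of at most $\alpha|\Omega|$ paths have measure $O(M^2\alpha^{1/\kappa})$.*

*Proof* Let $W$ be the set in question. In (i) we can choose $u_p$ so that $W\cap H_p=\{p\}$, and the left-hand side of (4) is then at most $1/|\Omega|$. In (ii) we can make it at most $\alpha$. Apply Theorem 1 with $\beta=c_d\,\mu(W)/M^2$. □

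## 4 Extending the level method

### 4.1 Random stability centers

The level method of [1, Algorithm 4] projects a stability center onto a level set of the cutting-plane model. It allows the center to be any binary point, feasible or not. We use this freedom by drawing the center at random. Uniform points of $\Omega$ are easy to generate from the path counts of the diagram.

---

**Algorithm 1** Level Method with Random Centers

**Step 0.** (Initialization) $Z^1\leftarrow Z$, $v^{\rm up}\leftarrow+\infty$, $k\leftarrow1$.

**Step 1.** (Stopping test) If $Z^k=\emptyset$, stop. Return the incumbent, or report infeasibility if $v^{\rm up}=+\infty$.

**Step 2.** (Master) Draw $\hat z^k$ uniformly from $\Omega$. Let $z^k$ minimize $\|z-\hat z^k\|_1$ over $Z^k$.

**Step 3.** (Oracle call) Call the oracle at $z^k$ and update $v^{\rm up}$.

**Step 4.** (Level set) Let $Z^{k+1}$ consist of the points of $Z$ that satisfy all feasibility cuts and at which all optimality cuts are smaller than $v^{\rm up}-\delta$. Set $k\leftarrow k+1$ and go to Step 1.

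---

After termination we put $Z^k=\emptyset$.

**Theorem 2** *Under Assumption 1, for every $Z\subseteq\Omega$, Algorithm 1 returns a $\delta$-optimal solution of (2) or proves that it is infeasible. For every $N\ge1$,*

$$\mathbb E\,\frac{|Z^{N+1}|}{|\Omega|}=O\big(M^2N^{-1/(\kappa+1)}\big).\tag{12}$$

*The expected total number of oracle calls is $O\big(M^2|\Omega|^{1-1/(\kappa+2)}\big)$.*

*Proof* The sets $Z^k$ are nested, and they contain every $z\in Z$ with $v(z)<v^{\rm up}-\delta$. The set $Z^{k+1}$ contains no point excluded by the $k$-th call; in particular $z^k\notin Z^{k+1}$. This proves termination and correctness.

Let $\beta=N^{-1/(\kappa+1)}$. If $\beta>c_d/M^2$, then (12) is trivial, so assume otherwise. Condition on the history before iteration $k$, and on any internal randomness of the oracle. For $p\in Z^k$, let $A^{\mathsf T}u_p$ be the slope that the oracle would return if $\hat z^k=p$. This event has probability $1/|\Omega|$. When it occurs, $z^k=p$ and all of $Z^k\cap H_p$ is removed.

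By Theorem 1, the conditional expectation of $\mu(Z^k)-\mu(Z^{k+1})$ is therefore at least $\beta^\kappa$ whenever $\mu(Z^k)\ge\beta$. Summing over $k\le N$ gives

$$1\ge N\beta^\kappa\,\mathbb P[\mu(Z^{N+1})\ge\beta].$$

Hence $\mathbb E\,\mu(Z^{N+1})\le\beta+1/(N\beta^\kappa)=2\beta$, which proves (12).

The total number of calls is at most $N+|Z^{N+1}|$ for every $N$. Taking $N=\lceil|\Omega|^{(\kappa+1)/(\kappa+2)}\rceil$ gives the last claim. □

A few remarks are in order.

- The proof uses only one property of the master problem: a center lying in the level set is returned unchanged. The projection may otherwise be computed heuristically. One may also interleave the iterates of any other method, at the cost of a factor of two.
- Randomness can be traded for computation. Choose $z^k\in Z^k$ to maximize the number of excluded points of $Z^k$ under the worst possible $u$, in the spirit of [7]. Theorem 1, applied to these worst directions, gives the same bounds deterministically.
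- Assumption 1 can be weakened to require that each slope lie in one of $K$ subspaces of dimension $d$. Apply Theorem 1 to the largest of the $K$ resulting parts of $Z^k$; the bounds are then multiplied by $K$. This covers a matrix $T$ of any rank with $\nu$ rows when the multipliers have at most $s$ nonzero entries, with $d=s+1$ and $K=\binom\nu s$.

### 4.2 Dispensing with the master problem

Theorem 2 does not count the cost of the master problems, which could itself be that of an enumeration. However, (12) shows that comparatively few cuts already remove most of $\Omega$. The region they leave is simple enough that the surviving points can be listed without inspecting the others. The resulting method combines a sampling step in the manner of Clarkson [10] with the meet-in-the-middle technique of [15, 16].

---

**Algorithm 2** Sample, Cut and List (for $Z=\Omega$)

**Step 1.** (Sampling) Call the oracle at $N=\lceil|\Omega|^{1/(4d)}\rceil$ independent uniform points $z^1,\dots,z^N$ of $\Omega$. Let $A^{\mathsf T}u^k$ be the slopes returned.

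**Step 2.** (Listing) List $S=\{z\in\Omega:\langle u^k,Az-Az^k\rangle<0,\ k=1,\dots,N\}$.

**Step 3.** (Completion) Call the oracle at every point of $S$. Return the incumbent, or report infeasibility if $v^{\rm up}=+\infty$.

---

We count arithmetic operations, comparisons of real numbers, memory accesses and random draws at unit cost.

**Lemma 2** *Step 2 can be carried out in*

$$O\big(N^{d+1}+M^2N^d\,|\Omega|^{1/2}\log^{d+1}|\Omega|+M|S|\big)$$

*operations.*

*Proof* Let $R\subseteq\mathbb R^d$ be the region defined by the $N$ strict inequalities, intersected with an open cube containing $A\Omega$. We may assume that $R\ne\emptyset$. The closure of $R$ is then a full-dimensional polytope with at most $N+2d$ facets. It has at most $(N+2d)^d$ complete flags of faces, since each face of a flag is cut out of the previous one by a facet.

A barycentric subdivision therefore partitions $R$ into $O(N^d)$ relatively open simplices. They can be computed in $O(N^{d+1})$ operations from the arrangement of the bounding hyperplanes [11, Chapter 7]. Each is described by $d+1$ linear conditions, which are equations or strict inequalities.

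Next we factor $\Omega$. Let $n(i)$ be the number of paths from the root to node $i$. Along any root-to-terminal path, $n$ is nondecreasing from 1 to $|\Omega|$. So the path has exactly one arc $(i,j)$ with $n(i)<|\Omega|^{1/2}\le n(j)$. For such an arc, fewer than $|\Omega|^{1/2}$ prefixes end at $i$, and at most $|\Omega|/n(j)\le|\Omega|^{1/2}$ suffixes start at $j$. We list the prefixes and suffixes of all these arcs, with their sums, in $O(M^2|\Omega|^{1/2})$ operations.

Fix such an arc and a simplex. Map each suffix to the point of $\mathbb R^{d+1}$ given by the values, at its sum, of the $d+1$ linear forms describing the simplex. For a given prefix, the suffixes that bring the total into the simplex are those mapped into an axis-parallel range. On $n\ge2$ points, a range tree is built in $O(n\log^{d+1}n)$ operations, and it answers such a query in $O(\log^{d+1}n)$ operations plus the size of the output [8, Chapter 5].

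We make one query for each prefix, and repeat this for every arc and simplex. Each point of $S$ is reported exactly once, and it is written out in $O(M)$ operations. □

**Theorem 3** *Under Assumption 1 and for $Z=\Omega$, Algorithm 2 returns a $\delta$-optimal solution of (2) or proves that it is infeasible. Its expected number of oracle calls and other operations is*

$$O\big(M^3\,|\Omega|^{\,1-1/(4d(\kappa+1))}\big).$$

*In particular, for $Z=\{0,1\}^m$ it is $O((2-\varepsilon_d)^m)$, with $\varepsilon_d>0$ of order $d^{-4}$.*

*Proof* Every point of $\Omega$ is excluded in Step 1 or in Step 3, so correctness follows from (3).

The proof of (12) applies unchanged to the sets of points not yet excluded during Step 1. Therefore

$$\mathbb E|S|=O\big(M^2|\Omega|\,N^{-1/(\kappa+1)}\big)=O\big(M^2|\Omega|^{1-1/(4d(\kappa+1))}\big).$$

Steps 1 and 3 take $O(M)$ operations per call. Since $N^d=O(|\Omega|^{1/4})$, the terms of Lemma 2 that do not involve $S$ are $O(M^2|\Omega|^{3/4}\log^{d+1}|\Omega|)$, which is within the stated bound. For the cube, $M=2m$, and the factor $M^3$ is absorbed by halving the saving in the exponent. □

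Side constraints of the form $Az\in K$, where $K$ is closed, convex and given by a separation oracle, can be made part of $v$ through feasibility cuts. Theorem 3 thus also covers any fixed number of additional linear constraints with arbitrary real coefficients: it suffices to append their rows to $A$.

## 5 Lower bounds

All functions in this section are maxima of finitely many affine pieces. They are therefore value functions of linear problems of the form (1). The oracle is exact, and it returns the slope of the first maximizing piece in a fixed order.

We first show that low rank alone does not help the unstabilized method, which always queries a minimizer of the model.

**Proposition 1** *For $d=1$, $Z=\{0,1\}^m$ and $\delta<1$, the CPM [1, Algorithm 1] started at $z=0$ can take $2^m$ oracle calls.*

*Proof* Let $n=2^m$, $y=\sum_i2^{i-1}z_i$ and $\gamma_i=n3^{n-i}$. Define

$$v=\max\Big\{\,y,\ \max_{0\le i\le n-2}\gamma_i(i+1-y)\Big\}.$$

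At $y=i\le n-2$ the only active piece is $\gamma_i(i+1-y)$, because $\gamma_i>n$ and $(j+1)3^{-j}<1$ for $j\ge1$. At $y=n-1$ the only active piece is $y$, and this point is optimal.

The first cut is decreasing in $y$, so the second iterate is $y=n-1$. Suppose that $0,\dots,i-1$ and $n-1$ have been queried, where $i\le n-2$. The model then exceeds $n$ at the integers $y<i$ and equals $y$ for $y\ge i$. The gap is $n-1-i\ge1$, and the next iterate is $y=i$. So every point is queried. □

The next bounds hold for all methods. They combine the usual hidden-point argument (see [5]) with lattice points on a paraboloid, which are extremal for [2].

**Theorem 4** *Consider a randomized algorithm that may query any point of $[0,1]^m$, makes at most $N$ calls, and returns a $\delta$-optimal solution, with $\delta<1$, with probability at least $1/2$ on every instance satisfying Assumption 1.*

*(i) For each $d\ge2$ and all large $m$, there are $A$ and $Z\subseteq\{0,1\}^m$ that force $N\ge c'_d\,2^{(1-2/(d+1))m}$, where $c'_d>0$.*

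*(ii) For $d=3$, $Z=\{0,1\}^m$ and all large $m$, there is $A$ that forces $N\ge2^{c'm/(\log m\log\log m)}$, where $c'>0$.*

*Proof* (i) Let $s=\lfloor(m-\lceil\log_2d\rceil)/(d+1)\rfloor$ and $\Gamma=\{0,\dots,2^s-1\}^{d-1}$. Use $(d-1)s$ variables as the binary digits of a vector $\xi(z)\in\Gamma$. Use $2s+\lceil\log_2d\rceil$ further variables as the digits of an integer $\eta(z)$. Put $Az=(\xi(z),\eta(z))$.

Let $Z$ be defined by $\eta(z)=\|\xi(z)\|^2$, with unused variables fixed at zero. It has exactly one point $z_a$ for each $a\in\Gamma$. The affine functions

$$\ell_b(z)=1+2\langle b,\xi(z)\rangle-\|b\|^2-\eta(z),\qquad b\in\Gamma,$$

satisfy $\ell_b(z_a)=1-\|a-b\|^2$. Hence $v_a=\max\{0,\max_{b\ne a}\ell_b\}$ vanishes at $z_a$ and equals 1 on the rest of $Z$.

Fix the random choices of the algorithm and run it, for at most $N$ calls, on $\max\{0,\max_b\ell_b\}$. Its answers involve at most $N$ pieces. If $\ell_a$ is not among them, the run on $v_a$ is identical. So the algorithm succeeds for at most $N+1$ values of $a$. Averaging over the random choices gives $N+1\ge|\Gamma|/2=2^{(d-1)s-1}$.

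(ii) The square of an $s$-bit integer is computed by a circuit of $O(s\log s\log\log s)$ NAND gates [20]. Introduce one binary variable for each input and two for each gate. A gate with inputs $z_i,z_j$, output $z_k$ and slack $z_l$ is described exactly by

$$z_i+z_j+2z_k-z_l-2=0.$$

Add the equation $z_i=0$ for every unused variable. This fits into $m$ variables with $s$ of order $m/(\log m\log\log m)$.

At binary points, the left-hand sides $\sigma_1(z),\sigma_2(z),\dots$ of these equations are integers in $[-3,2]$. So the integer $\sigma(z)=\sum_j4^{j-1}\sigma_j(z)$ vanishes only if they all do. Let $\xi(z)$ and $\eta(z)$ be the numbers encoded by the inputs and the outputs, and let the rows of $A$ be the linear parts of $\xi$, $\eta$ and $\sigma$.

For each $a\in\{0,\dots,2^s-1\}$ there is exactly one binary point with $\sigma=0$ and $\xi=a$, and it has $\eta=a^2$. The function $\max\{|\sigma|,\max_{b\ne a}\ell_b\}$ vanishes at this point and is at least 1 on the rest of the cube. The argument of (i) gives $N+1\ge2^{s-1}$. □

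## 6 Conclusions and perspectives

We have shown that coupling of fixed rank lets Benders' decomposition beat enumeration by a polynomial factor. For a fixed $d\ge2$ and arbitrary binary feasible sets, the worst-case number of oracle calls lies between $2^{(1-2/(d+1))m}$ and $2^{(1-c/d^3)m}$, up to factors polynomial in $m$. The upper bound is attained by a small change to the level method of [1], while the unstabilized method can need $2^m$ calls. For sets with small decision diagrams, a polynomial gain also holds for the total number of operations.

These are worst-case statements with small, unoptimized constants, and we make no claim about practical performance. The bounds on the total work remain exponential in $m$ for the cube, and Algorithm 2 uses exponential memory. Also, the big-M reformulation of chance constraints studied in [1] has coupling of high rank, so Assumption 1 does not hold for it with fixed $d$.

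Two questions remain. The first is whether the exponent $\kappa$ in Theorem 1 can be made linear in $d$; this would determine the saving in Theorem 2 up to a constant factor. The second is whether Theorem 1 extends to combinatorial sets without small decision diagrams, such as the spanning trees or the perfect matchings of a graph.
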